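# Hybrid and shrinking projection methods for three monotone operators with prescribed resolvent steps: sharp conditions for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a solvable inclusion $0\in(A+B+C)x$ in a real Hilbert space, where $A$ is maximal monotone, $B$ is monotone and Lipschitz continuous, and $C$ is cocoercive. A sequence of steps $r_n>0$ is prescribed, and $A$ is accessed only by evaluating each resolvent $J^A_{r_n}$ once. Let $\hat r_n=\min\{r_n,1/r_n\}$. We construct inertial hybrid and shrinking projection algorithms, with an inner loop, that converge strongly to the nearest solution when $\sum\hat r_n=\infty$. If $A$ is a subdifferential, $\sum\sqrt{\hat r_n}=\infty$ suffices. If $A$ is everywhere defined, all bounded sequences of steps are allowed, and in finite dimension all sequences are allowed. In infinite dimension, each series condition is necessary for any deterministic method to converge, even weakly, on the whole corresponding class. For bounded steps, this necessity extends to randomized methods.

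**Keywords:** Hybrid projection, Shrinking projection, Monotone inclusion, Vanishing steps, Lower bounds.

**AMS Classification:** 47H05, 47J25, 65K15, 90C25, 90C60.

## 1 Introduction

Let $H$ be a real Hilbert space. This paper concerns the problem

$$\text{find } x\in H \text{ such that } 0\in(A+B+C)x, \tag{1.1}$$

with $A$ maximal monotone, $B$ monotone and $L$-Lipschitz continuous, and $C$ $c$-cocoercive. Its solution set $\Omega$ is assumed nonempty. The case $B=0$ is the setting of forward-backward splitting, and the case $C=0$ is that of Tseng [2]. Briceño-Arias and Davis [3] combined the two methods.

Strong convergence to $P_\Omega(x_0)$ can be enforced by the hybrid projections of Haugazeau [4] and Solodov and Svaiter [5], or by the shrinking projections of Takahashi, Takeuchi and Kubota [6]. Bello-Cruz and Hazaimah [7] gave a strongly convergent projection method for three operators. Alves et al. [8] allow bounded inertial parameters and inexact resolvents, with steps bounded away from zero. The recent anchored method of Li et al. [9] converges strongly with a constant step.

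Yuying, Plubtieng and Inchan [1, Theorems 3.3 and 3.4] state that their inertial hybrid and shrinking algorithms for (1.1) converge strongly whenever

$$0<r_n<\min\{c,1/(2L)\},\qquad r_n\to0. \tag{1.2}$$

Some further hypothesis is needed. The proof of [1, Lemma 3.2] requires $\|w_n-y_n\|/r_n\to0$, whereas only $\|w_n-y_n\|\to0$ is available. Example 6.1 below is a counterexample to both theorems.

For a single operator, several sufficient conditions on vanishing steps are classical. The proximal point method converges weakly if $\sum r_n^2=\infty$, and for subdifferentials if $\sum r_n=\infty$ [10]. Tikhonov regularization gives strong convergence for suitable nonsummable steps [11]. The function values of Güler's accelerated method converge if $\sum\sqrt{r_n}=\infty$ [12]. For a fixed resolvent step, exact lower complexity bounds are due to Park and Ryu [13].

We determine the sequences of steps for which the conclusion of [1] can be achieved by any method. Put $\hat r_n=\min\{r_n,1/r_n\}$. For deterministic methods that evaluate each $J^A_{r_n}$ once, the answer is as follows.

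| Class of problems | Convergence on the whole class is possible |
|---|---|
| $\dim H=\infty$, arbitrary $A$ | if and only if $\sum\hat r_n=\infty$ |
| $\dim H=\infty$, $A$ a subdifferential | if and only if $\sum\sqrt{\hat r_n}=\infty$ |
| $A$ everywhere defined | for every bounded sequence |
| $\dim H<\infty$ | for every sequence |

For example, the steps $r_n=n^{-p}$, $p>0$, can be used in the first class exactly when $p\le1$, and in the second exactly when $p\le2$. To our knowledge, the necessity of these conditions for all methods is new, as is their sufficiency for hybrid and shrinking projection methods.

The algorithms of Sections 3 and 4 are modifications of those in [1]: between two projections, they combine several resolvent evaluations into one half-space. Section 5 proves the impossibility results, including their randomized version for bounded steps. Section 6 gives two examples.

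## 2 Preliminaries

We write $P_K$ for the projection onto a nonempty closed convex set $K$, $D(M)$ for the domain of an operator $M$, and $J^M_s=(I+sM)^{-1}$. An operator $C$ is *$c$-cocoercive* if $\langle Cx-Cy,x-y\rangle\ge c\|Cx-Cy\|^2$ for all $x,y$. By a *subdifferential* we mean the subdifferential of a proper lower semicontinuous convex function.

**Lemma 2.1.** [14, 15] *Let $M$ be maximal monotone and $K=\overline{D(M)}$.*

(i) *If $F:H\to H$ is monotone and Lipschitz continuous, then $M+F$ is maximal monotone. In particular, its zero set is closed and convex.*

(ii) *The set $K$ is convex. If $s_j\to0^+$ and $q_j\to q$, then $J^M_{s_j}q_j\to P_Kq$.*

(iii) *$M$ is locally bounded at every interior point of $D(M)$.*

(iv) *If $\dim H<\infty$, then the relative interior $\operatorname{ri}K$ is nonempty and is contained in $D(M)$.*

We also use three other standard facts from [14]. Every monotone operator has a maximal monotone extension. A monotone operator $M$ is maximal if and only if $I+M$ is onto. The inverse of a subdifferential is a subdifferential.

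**Lemma 2.2.** [16] *Let $K$ be nonempty, closed and convex. If all weak cluster points of $\{x_k\}$ lie in $K$ and $\|x_k-x_0\|\le\|P_Kx_0-x_0\|$ for all $k$, then $x_k\to P_Kx_0$.*

**Definition 2.3.** Let $M$ be maximal monotone and $h\in H$. For a finite nonempty family of pairs $(y^i,a^i)\in\operatorname{Graph}(M)$, set

$$\varphi_i(z)=\langle z-y^i,\ z+a^i-h\rangle,\qquad \Phi=\max_i\varphi_i .$$

Since $\Phi-\|\cdot\|^2$ is convex and continuous, $\Phi$ has a unique minimizer $m$. We call $m$ the *center* of the family and $\Delta=-\Phi(m)$ its *gap*. Strong convexity gives

$$\Phi(z)\ge\|z-m\|^2-\Delta\qquad\text{for all }z\in H. \tag{2.1}$$

The function $\Phi$ is a finite version of Fitzpatrick's construction (see [14]). Inequality (2.2) below is the transportation formula of Burachik, Sagastizábal and Svaiter [17].

**Lemma 2.4.** (i) *The gap does not increase when pairs are added. It is unchanged when $M$ is replaced by $M^{-1}$ and each pair is reversed.*

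(ii) $\|m-J_1^Mh\|^2\le\Delta$.

(iii) *There are convex weights $\lambda_i$ such that*

$$y=\sum\lambda_iy^i,\qquad a=\sum\lambda_ia^i,\qquad \varepsilon=\sum\lambda_i\langle y^i-y,a^i-a\rangle$$

*satisfy $\varepsilon\ge0$, $\Delta=\varepsilon+\frac14\|y+a-h\|^2$, and*

$$\langle y-u,a-b\rangle\ge-\varepsilon\qquad\text{for all }(u,b)\in\operatorname{Graph}(M). \tag{2.2}$$

*Proof.* Adding pairs increases $\Phi$, and reversing them replaces $\Phi(z)$ by $\Phi(h-z)$. This proves (i).

For $p=J_1^Mh$ we have $h-p\in Mp$, so $\Phi(p)\le0$ by monotonicity. Hence (ii) follows from (2.1).

By the optimality condition at $m$, there are convex weights, supported on the active indices, with $\sum\lambda_i\nabla\varphi_i(m)=0$. Thus $-\Delta$ is the minimum of

$$\sum\lambda_i\varphi_i(z)=\langle z-y,z+a-h\rangle-\varepsilon,$$

which equals $-\frac14\|y+a-h\|^2-\varepsilon$. Also,

$$2\varepsilon=\sum_{i,j}\lambda_i\lambda_j\langle y^i-y^j,a^i-a^j\rangle\ge0.$$

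Finally, $0\le\sum\lambda_i\langle y^i-u,a^i-b\rangle=\langle y-u,a-b\rangle+\varepsilon$. □

## 3 Hybrid Projection Methods

The assumptions on the operators are those of [1].

(A1) $A:H\to2^H$ is maximal monotone.

(A2) $B:H\to H$ is monotone and $L$-Lipschitz continuous.

(A3) $C:H\to H$ is $c$-cocoercive, with $c>0$.

(A4) $\Omega=(A+B+C)^{-1}(0)\ne\emptyset$.

We require the steps $r_n>0$ to satisfy one of the following conditions.

(R1) $\sum\hat r_n=\infty$.

(R2) $A$ is a subdifferential and $\sum\sqrt{\hat r_n}=\infty$.

(R3) $D(A)=H$ and $\{r_n\}$ is bounded.

(R4) $\dim H<\infty$ and $\sum\hat r_n<\infty$.

In finite dimension, (R1) and (R4) together cover every sequence.

Fix $\rho>0$ such that $\kappa:=1-\rho L-\rho/(4c)>0$. The resolvent $J^A_\rho$ is not assumed to be available. Put

$$M=\rho A,\qquad s_n=r_n/\rho,\qquad \hat s_n=\min\{s_n,1/s_n\}.$$

The ratio $\hat s_n/\hat r_n$ stays between two positive constants. The *$n$-th call*, made at a point $q$, returns

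$$y=J^A_{r_n}q,\qquad a=(q-y)/s_n .$$

This is the unique pair in $\operatorname{Graph}(M)$ with $y+s_na=q$. Calls are numbered consecutively throughout the algorithm, so that each $r_n$ is used once.

**Inner loop with data $h\in H$ and $\eta>0$.** Make a call at $h$, obtaining $(y^0,a^0)$. While the gap of the pairs collected in this loop exceeds $\eta$, make another call by the appropriate rule below. Then return the triple $(y,a,\varepsilon)$ of Lemma 2.4(iii).

In the rules, $s$ denotes the value of $s_n$ at the current call.

*Rule I, for (R1) and (R3).* Call at $(1-s)m+sh$, where $m$ is the current center.

*Rule II, for (R2).* Start with $u^0=h-a^0$. At the $j$-th use of the rule, put $\theta_j=\sqrt s$ and call at

$$(1-\theta_j)(y^{j-1}+\theta_ju^{j-1})+\theta_j^2h.$$

Denote the answer by $(y^j,a^j)$ and set $u^j=(1-\theta_j)u^{j-1}+\theta_j(h-a^j)$.

*Rule III, for (R4).* At the $j$-th use of the rule, call at $q^j$, where $\{q^j\}$ is a fixed dense sequence in $H$.

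Rules II and III apply as written to calls with $s\le1$. A call with $s>1$ at the point $sq$ returns a pair with $a+s^{-1}y=q$, so it is a call for $M^{-1}$ at $q$ with parameter $1/s$. Such calls are handled by a separate copy of the rule, applied to $M^{-1}$ and the reversed pairs.

Rule I is a cutting-plane step in the sense of Kelley [18], and its analysis resembles the ball argument of [19]. Rule II is a strongly convex form of Güler's method [12], which we analyze with Nesterov's estimate sequences [20]. Rule III is an exhaustive search, for which we claim no efficiency.

**Algorithm 3.1 (Inertial hybrid projection algorithm with prescribed steps).**

*Initialization:* Choose $x_1=x_0\in H$, a bounded real sequence $\{\alpha_k\}$, and positive numbers $\eta_k\to0$.

*Iterative step:* Compute

$$\begin{cases}
w_k=x_k+\alpha_k(x_k-x_{k-1}),\\
h_k=w_k-\rho Bw_k-\rho Cw_k,\\
(y_k,a_k,\varepsilon_k)=\text{output of the inner loop with data }h_k,\eta_k,\\
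v_k=a_k+\rho By_k+\rho Cw_k,\\
C_k=\{z\in H:\langle v_k,z-y_k\rangle\le\varepsilon_k+\frac{\rho}{4c}\|w_k-y_k\|^2\},
\end{cases} \tag{3.1}$$

and set

$$Q_k=\{z\in H:\langle x_k-z,x_k-x_0\rangle\le0\},\qquad x_{k+1}=P_{C_k\cap Q_k}(x_0).$$

Each outer iteration evaluates $B$ twice and $C$ once, as in [1].

**Lemma 3.1.** *Assume (A1) and one of (R1)–(R4). With the corresponding rule, every inner loop stops after finitely many calls. Moreover, a call made by Rule I changes the gap from $\Delta$ to a value*

$$\Delta^+\le\Big(\frac{1-s}{1+s}\Big)^2\Delta. \tag{3.2}$$

*Proof.* Let $(y,a)$ be returned under Rule I, and put $d=h-m-a$. Then $y-m=sd$. With $\zeta=z-m$, the function associated with the new pair is

$$\varphi(z)=\|\zeta\|^2-(1+s)\langle\zeta,d\rangle+s\|d\|^2\ge-\frac{(1-s)^2}{4s}\|\zeta\|^2. \tag{3.3}$$

Let $b=(1-s)/(1+s)$, so that $1-b^2=4s/(1+s)^2$. By (2.1) and (3.3),

$$\max\{\Phi(z),\varphi(z)\}\ge b^2\Phi(z)+(1-b^2)\varphi(z)\ge-b^2\Delta.$$

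This proves (3.2).

Now suppose that an inner loop never stops. It then uses a whole tail of $\{s_n\}$, and all its gaps exceed $\eta$. We obtain a contradiction in each case.

*Case (R1).* We have $|1-s_n|/(1+s_n)=(1-\hat s_n)/(1+\hat s_n)\le e^{-\hat s_n}$. By (3.2), the gaps tend to zero.

*Case (R2).* For at least one of the two copies of Rule II, $\Theta_j=\theta_1+\dots+\theta_j\to\infty$. By Lemma 2.4(i), we may suppose that it is the copy for $M=\partial f$. Put $g=f+\frac12\|\cdot-h\|^2$ and $\gamma^j=y^j+a^j-h\in\partial g(y^j)$. The functions

$$\begin{aligned}\ell_j(z)&=g(y^j)+\langle\gamma^j,z-y^j\rangle+\tfrac12\|z-y^j\|^2\\&=g(y^j)-\tfrac12\|\gamma^j\|^2+\tfrac12\|z-(h-a^j)\|^2\end{aligned}$$

lie below $g$. Define $G_0=\ell_0$ and $G_j=(1-\theta_j)G_{j-1}+\theta_j\ell_j$. Then

$$G_j=G_j^*+\tfrac12\|\cdot-u^j\|^2\le g$$

for some constant $G_j^*$. Set $E_j=g(y^j)-G_j^*\ge0$.

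Write $\theta,y,\gamma$ for $\theta_j,y^j,\gamma^j$. The choice of the point in Rule II means that

$$(1-\theta)\big[y^{j-1}-y+\theta(u^{j-1}-y)\big]=\theta^2\gamma. \tag{3.4}$$

Minimizing $G_j$ gives

$$G_j^*=(1-\theta)G_{j-1}^*+\theta g(y)-\tfrac\theta2\|\gamma\|^2+\tfrac{\theta(1-\theta)}2\|u^{j-1}-y+\gamma\|^2.$$

By convexity, $G_{j-1}^*\ge g(y)+\langle\gamma,y^{j-1}-y\rangle-E_{j-1}$. Expanding the last square and using (3.4), we obtain

$$G_j^*\ge g(y)-(1-\theta)E_{j-1}-\tfrac{\theta^2}2\|\gamma\|^2+\theta^2\|\gamma\|^2.$$

Consequently $E_j\le(1-\theta_j)E_{j-1}$, and so $E_j\le E_0e^{-\Theta_j}$.

It remains to bound the gap. Write $G_j=\sum_{i\le j}\lambda_i\ell_i$ with the convex weights produced by the recursion, and let $F_j=\sum_{i\le j}\lambda_iE_i$. Since $F_0=E_0$ and $F_j=(1-\theta_j)F_{j-1}+\theta_jE_j$, induction gives

$$F_j\le E_0(1+\Theta_j)e^{-\Theta_j}.$$

We have $\varphi_i\ge\ell_i-g(y^i)$. Since $G_i^*\le g(y^j)$, we also have $g(y^i)\le G_j^*+E_j+E_i$. Therefore

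$$\Phi\ge G_j^*-\sum_{i\le j}\lambda_ig(y^i)\ge-E_j-F_j .$$

The gap is thus at most $E_0(2+\Theta_j)e^{-\Theta_j}$, which tends to zero.

*Case (R3).* By the first case, we may assume $\sum\hat s_n<\infty$. As the steps are bounded, $s_n\to0$. Let $m_j$ and $\Delta_j$ be the successive centers and gaps. For $i>j$, (2.1) gives

$$\|m_i-m_j\|^2\le\Delta_j-\Delta_i.$$

Hence $m_j$ converges strongly to some $\bar m$. The points at which calls are made also tend to $\bar m$, and by Lemma 2.1(ii) so do the returned points $y$. By Lemma 2.1(iii), the vectors $a$ are bounded, and hence so are the vectors $d$ in (3.3). Evaluating (3.3) at the next center yields

$$\Delta_{j+1}\le(1+s)\|d\|\,\|m_{j+1}-m_j\|\to0.$$

*Case (R4).* Here $\hat s_n\to0$, and one copy of Rule III is used infinitely often. We may again suppose that it is the copy for $M$. Let $(y^j,a^j)$ be its pairs and $K=\overline{D(M)}$. We claim that

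$$\sup_j\varphi_j(z)\ge0\qquad\text{for every }z\in H. \tag{3.5}$$

If $z\notin K$, take a subsequence with $q^j\to z$. Along it, both $z-y^j$ and $q^j-y^j$ tend to $z-P_Kz\ne0$. Since $a^j=(q^j-y^j)/s$ and $s\to0$, we get $\varphi_j(z)\to\infty$.

If $z\in K$, fix $z^\circ\in\operatorname{ri}K$, $a^\circ\in Mz^\circ$ and $\tau\in(0,1)$. Take a subsequence with

$$q^j\to q:=z+\tau(z^\circ-z)\in\operatorname{ri}K.$$

Then $y^j\to q$. Let $V$ be the subspace parallel to the affine hull of $K$. Along this subsequence the vectors $P_Va^j$ are bounded. Otherwise, after normalization, monotonicity would give a unit vector $\nu\in V$ with $\langle\nu,q-y'\rangle\ge0$ for all $y'\in D(M)$, which is impossible for $q\in\operatorname{ri}K$.

Let $\bar a$ be a cluster point of these vectors. Monotonicity with $(z^\circ,a^\circ)$ gives $\langle\bar a-a^\circ,z-z^\circ\rangle\ge0$. Hence

$$\sup_j\varphi_j(z)\ge\tau\langle z-z^\circ,z+\bar a-h\rangle\ge\tau\langle z-z^\circ,z+a^\circ-h\rangle.$$

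Letting $\tau\to0$ proves (3.5).

Since all gaps exceed $\eta$, the sets $\{z:\max_{i\le j}\varphi_i(z)\le-\eta\}$ are nonempty, compact and nested. A common point of these sets contradicts (3.5). □

**Lemma 3.2.** *Under (A1)–(A4), every set $C_k$ defined by (3.1) contains $\Omega$.*

*Proof.* Let $u\in\Omega$, so that $-\rho(B+C)u\in Mu$. By (2.2), the monotonicity of $B$ and the cocoercivity of $C$,

$$\begin{aligned}
\langle v_k,y_k-u\rangle&\ge-\varepsilon_k+\rho\langle Cw_k-Cu,y_k-u\rangle\\
&\ge-\varepsilon_k+\rho c\|Cw_k-Cu\|^2-\rho\|Cw_k-Cu\|\,\|w_k-y_k\|\\
&\ge-\varepsilon_k-\frac\rho{4c}\|w_k-y_k\|^2.\qquad\square
\end{aligned}$$

**Lemma 3.3.** *Assume (A1)–(A4). Let $\{x_k\}$ be a bounded sequence for which (3.1) is defined, $x_{k+1}\in C_k$ for all $k$, and $\|x_{k+1}-x_k\|\to0$. Then every weak cluster point of $\{x_k\}$ belongs to $\Omega$.*

*Proof.* Put $e_k=y_k+a_k-h_k$, $t_k=\|w_k-y_k\|$ and $\delta_k=\|w_k-x_{k+1}\|$. Lemma 2.4(iii) gives $\varepsilon_k\to0$ and $e_k\to0$. Since $\{\alpha_k\}$ is bounded, $\delta_k\to0$. Moreover,

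$$v_k=w_k-y_k+\rho(By_k-Bw_k)+e_k.$$

It follows that

$$\|v_k\|\le2t_k+\|e_k\|,\qquad \langle v_k,w_k-y_k\rangle\ge(1-\rho L)t_k^2-\|e_k\|t_k.$$

On the other hand, $x_{k+1}\in C_k$ gives $\langle v_k,w_k-y_k\rangle\le\|v_k\|\delta_k+\varepsilon_k+\rho t_k^2/(4c)$. Combining these estimates,

$$\kappa t_k^2\le(\|e_k\|+2\delta_k)t_k+\|e_k\|\delta_k+\varepsilon_k.$$

Thus $t_k\to0$, $v_k\to0$ and $y_k-x_k\to0$.

Let $b\in(A+B+C)u$. By (2.2) and the monotonicity of $B+C$,

$$\langle v_k+\rho(Cy_k-Cw_k)-\rho b,\ y_k-u\rangle\ge-\varepsilon_k.$$

Every weak cluster point $\bar x$ therefore satisfies $\langle b,u-\bar x\rangle\ge0$. As $A+B+C$ is maximal monotone, $\bar x\in\Omega$. □

**Theorem 3.4.** *Assume (A1)–(A4) and one of (R1)–(R4). Then Algorithm 3.1, with the corresponding rule, is well defined, and $\{x_k\}$ converges strongly to $P_\Omega(x_0)$.*

*Proof.* Every inner loop is finite by Lemma 3.1, and $\Omega\subset Q_1=H$. If $\Omega\subset Q_k$, then $\Omega\subset C_k\cap Q_k$ by Lemma 3.2. Hence $x_{k+1}$ exists, and the characterization of the projection gives $\Omega\subset Q_{k+1}$.

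Since $x_{k+1}\in Q_k$ and $\Omega\subset C_k\cap Q_k$,

$$\|x_k-x_0\|^2+\|x_{k+1}-x_k\|^2\le\|x_{k+1}-x_0\|^2\le\|P_\Omega x_0-x_0\|^2. \tag{3.6}$$

So $\{x_k\}$ is bounded and $\|x_{k+1}-x_k\|\to0$. Lemmas 3.3 and 2.2 finish the proof. □

## 4 Inertial Shrinking Projection Methods

The shrinking version retains all the half-spaces.

**Algorithm 4.1 (Inertial shrinking projection algorithm with prescribed steps).**

*Initialization:* Choose the data as in Algorithm 3.1, and let $S_1=H$.

*Iterative step:* Compute (3.1) and set

$$S_{k+1}=S_k\cap C_k,\qquad x_{k+1}=P_{S_{k+1}}(x_0).$$

**Theorem 4.1.** *Assume (A1)–(A4) and one of (R1)–(R4). Then Algorithm 4.1, with the corresponding rule, is well defined, and $\{x_k\}$ converges strongly to $P_\Omega(x_0)$.*

*Proof.* By Lemmas 3.1 and 3.2, each $S_k$ is a well-defined closed convex set containing $\Omega$. Since $x_k=P_{S_k}x_0$ and $x_{k+1}\in S_k$, inequality (3.6) holds. Also $x_{k+1}\in C_k$. Hence Lemmas 3.3 and 2.2 apply. □

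## 5 Necessity of the Conditions on the Steps

A *method with steps $\{r_n\}$* may use complete knowledge of $B$, $C$, $x_0$ and $\{r_n\}$. At stage $n$ it chooses a point $q_n$ from the previous answers, receives $J^A_{r_n}q_n$, and produces an output. It has no other access to $A$. In a *randomized* method, the points and outputs are measurable functions of the answers and of a random seed.

The algorithms of [1] are deterministic methods in this sense. So are ours, with the latest outer iterate as output.

Throughout this section $\dim H=\infty$. We use the resisting-oracle principle of Nemirovski and Yudin [21]. The task here is to keep two different problems consistent with an infinite sequence of answers, even if the queried points are dense in $H$.

Fix a unit vector $w$. A *state* consists of finite-dimensional subspaces $X,Y$, a linear isometry $U$ of $X$ onto $Y$, and vectors $\psi\perp X$ and $\chi\perp Y$ such that

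$$\langle\psi,w\rangle=\langle\chi,w\rangle=\langle\psi,\chi\rangle=1.$$

**Lemma 5.1.** *Given a state, $q\in H$ and $0<|b|<1$, there is a state $(X',Y',U',\psi',\chi)$ such that $U'$ extends $U$, the equation $x+bU'x=q$ has a solution $x\in X'$, and $\|\psi'\|\le\|\psi\|/|b|$. The vector $\psi'-\psi$ can be taken orthogonal to any given finite set.*

*Proof.* Let $x^\circ=(I+bUP_X)^{-1}q$ and $\xi=x^\circ-P_Xx^\circ$. If $\xi=0$, keep the state. Otherwise, choose a unit vector $f$ orthogonal to $X,Y,\xi,\psi,\chi,w$ and the given finite set. Put

$$\sigma=\frac{\|\xi\|}{\sqrt{1-b^2}},\qquad \xi'=\xi-b\sigma f.$$

Then $\xi'\perp X$ and $\|\xi'\|=\sigma$. So $U'\xi'=\sigma f$ extends $U$ to an isometry of $X'=X+\mathbb R\xi'$ onto $Y'=Y+\mathbb Rf$. The vector $x=P_Xx^\circ+\xi'$ satisfies $x+bU'x=q$.

Set $\psi'=\psi+\langle\psi,\xi\rangle f/(b\sigma)$. Then $\psi'\perp X'$, $\chi\perp Y'$, and the three inner products are unchanged. Finally,

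$$\|\psi'\|^2\le\|\psi\|^2\Big(1+\frac{1-b^2}{b^2}\Big)=\frac{\|\psi\|^2}{b^2}.\qquad\square$$

**Theorem 5.2.** *Let $\dim H=\infty$ and $N\in\mathbb N\cup\{\infty\}$. Let $\rho>0$ be any number different from all $r_n$, and take $B=0$ and $Cx=(x-w)/\rho$. For every deterministic method, there are maximal monotone operators $A^\pm$ with linear graphs that give the same answers to its first $N$ calls, while the unique solutions $p^\pm$ of (1.1) satisfy*

$$\|p^+-p^-\|\ge\prod_{n=1}^N\Big|\frac{\rho-r_n}{\rho+r_n}\Big|. \tag{5.1}$$

*The same holds with $A^\pm$ subdifferentials if (5.1) is replaced by*

$$\|p^+-p^-\|\ge\frac12\prod_{n=1}^N\Big|\frac{\sqrt\rho-\sqrt{r_n}}{\sqrt\rho+\sqrt{r_n}}\Big|. \tag{5.2}$$

*Proof.* We may assume that the relevant product is positive. For a linear operator $V$ on $H$ with $\|V\|\le1$, define $A_V$ by

$$\operatorname{Graph}(\rho A_V)=\Big\{\Big(\frac{x+Vx}2,\frac{x-Vx}2\Big):x\in H\Big\}.$$

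This operator is monotone, and it is maximal because $J_\rho^{A_V}=(I+V)/2$ is everywhere defined. The unique solution of (1.1) is $(w+Vw)/2$. If $V$ is self-adjoint, then $(I+V)/2$ is a nonexpansive gradient of a convex function. By Moreau's theorem [22] it is a proximity operator, so $A_V$ is a subdifferential.

Put $s_n=r_n/\rho$, $b_n=(1-s_n)/(1+s_n)$ and $\tilde q_n=2q_n/(1+s_n)$. Then

$$J^{A_V}_{r_n}q_n=\frac{x+Vx}2,\qquad\text{where }x+b_nVx=\tilde q_n. \tag{5.3}$$

Both constructions start from the state $X=Y=\{0\}$, $\psi=\chi=w$. In every use of Lemma 5.1, we take the increment orthogonal to $w$ and to all earlier increments.

*Proof of (5.1).* At call $n$, use Lemma 5.1 to solve $x+b_nUx=\tilde q_n$, and answer $(x+Ux)/2$. The vectors $\psi$ have orthogonal increments and norms at most $\prod|b_n|^{-1}$, so they converge strongly.

Now let $X,Y$ be the closures of the unions of the constructed subspaces, $U:X\to Y$ the resulting isometry, and $\psi,\chi$ the limiting vectors. The orthogonality relations and the three inner products persist. Define

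$$V^\pm=UP_X\pm\frac{\langle\cdot,\psi\rangle\chi}{\|\psi\|\|\chi\|}. \tag{5.4}$$

These operators have norm one and extend $U$. By (5.3), both $A^\pm=A_{V^\pm}$ reproduce all the answers. Moreover,

$$\|p^+-p^-\|=1/\|\psi\|\ge\prod|b_n|.$$

*Proof of (5.2).* Let $\beta_n=(1-\sqrt{s_n})/(1+\sqrt{s_n})$, so that $b_n=2\beta_n/(1+\beta_n^2)$. At call $n$, first use Lemma 5.1 to find $x'\in X$ with

$$x'+\beta_nUx'=(1+\beta_n^2)\tilde q_n.$$

Then apply it to the reversed state $(Y,X,U^{-1},\chi,\psi)$ to find $x\in Y$ with $x+\beta_nU^{-1}x=x'$. This equation shows that $x\in X\cap Y$, and substitution gives

$$x+b_nWx=\tilde q_n,\qquad\text{where }Wx:=\tfrac12(Ux+U^{-1}x).$$

Answer $(x+Wx)/2$.

Both $\psi$ and $\chi$ converge, with norms at most $\prod|\beta_n|^{-1}$. Define $V^\pm$ by (5.4), and put $W^\pm=\frac12(V^\pm+(V^\pm)^*)$. These are self-adjoint contractions that agree with $W$ on $X\cap Y$. Hence the subdifferentials $A^\pm=A_{W^\pm}$ reproduce all the answers. Since $\langle\psi,\chi\rangle=1$,

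$$\|p^+-p^-\|=\frac{\|\psi+\chi\|}{2\|\psi\|\|\chi\|}\ge\frac1{2\|\psi\|}\ge\frac12\prod|\beta_n|.\qquad\square$$

**Corollary 5.3.** *Let $\dim H=\infty$, and fix $L,c>0$ and positive steps $\{r_n\}$. The following are equivalent.*

(i) $\sum\hat r_n=\infty$.

(ii) *Algorithms 3.1 and 4.1 with Rule I are well defined and converge strongly to $P_\Omega(x_0)$ for every problem satisfying (A1)–(A4).*

(iii) *Some deterministic method with steps $\{r_n\}$ converges weakly to a solution of every such problem.*

*If $A$ is restricted to subdifferentials, the same equivalence holds with $\sum\sqrt{\hat r_n}=\infty$ in (i) and Rule II in (ii).*

*Proof.* Theorems 3.4 and 4.1 show that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. Choose $\rho\ge c$ different from all $r_n$ in Theorem 5.2. Then $C$ is $c$-cocoercive, and the relevant infinite product is positive. The method produces the same outputs for two problems with different unique solutions, so (iii) fails. □

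**Remark 5.4.** Rule I is exactly optimal for its own task. Suppose that $0\in A0$ and that $J^A_\rho w$ is to be approximated with $N$ calls. The family $\{(0,0)\}$ has gap $1/4$ for $h=w$. By (3.2) and Lemma 2.4(ii), the center after $N$ calls has error at most

$$\frac12\prod_{n=1}^N\Big|\frac{\rho-r_n}{\rho+r_n}\Big|.$$

By (5.1), no deterministic method has a smaller worst-case error in infinite dimension. The product is the modulus of a Blaschke product, and $\sum\hat r_n<\infty$ is the classical Blaschke condition for the points $r_n$ in the right half-plane.

For bounded steps, and in particular under (1.2), the two series conditions read $\sum r_n=\infty$ and $\sum\sqrt{r_n}=\infty$. Randomization does not weaken them. The proof starts from the maximum of affine functions used in [21, 23] and adds a skew term in the general monotone case.

**Theorem 5.5.** *Let $\dim H=\infty$, $L,c>0$ and $\sum r_n<\infty$. For every randomized method there is a problem satisfying (A1)–(A4) on which, with probability at least $1/3$, the outputs do not converge weakly to a solution. If $\sum\sqrt{r_n}<\infty$, then $A$ can be taken to be a subdifferential.*

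*Proof.* Put $s_n=r_n/c$. For the first assertion let $\sigma=1$ and $\delta_n=s_n^{1/2}$. For the second let $\sigma=0$ and $\delta_n=s_n^{1/4}$. In both cases $\sum\delta_n^2<\infty$.

Let $e,f_1,f_2,\dots$ be orthonormal vectors, with the $f_k$ to be chosen later. Take $B=0$ and $Cx=\langle x,e\rangle e/c$, and define

$$\omega_n=\sum_{k\ge n}\big(2^{-k}+(1-\sigma)\sqrt{s_k}\big),\qquad \xi_k(x)=\omega_k-\frac{\langle x,f_k\rangle}{\delta_k}.$$

On finitely supported sequences, $(Sd)_k=\sum_{i<k}d_i-\sum_{i>k}d_i$ defines a skew operator.

*Step 1: the answers.* Given $n$ and $q$, let $d$ be the probability vector on $\{1,\dots,n\}$ that is supported on the maximizers, over $k\le n$, of

$$\pi_k=\xi_k(q)-s_nd_k/\delta_k^2-\sigma(Sd)_k.$$

This condition is a strongly monotone affine variational inequality on a simplex. So $d$ exists, is unique, and depends continuously on $q$. Extend $d$ by zero and set

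$$t=\frac{\langle q,e\rangle}{1+s_n},\qquad a=te-\sum_k\frac{d_k}{\delta_k}f_k,\qquad y=q-s_na. \tag{5.5}$$

Then $\langle y,e\rangle=t$ and $\pi_k=\xi_k(y)-\sigma(Sd)_k$ for all $k$. The pair $(y,a)$ does not depend on $f_k$ for $k>n$.

Call $q$ *$n$-good* if $|\langle q,f_k\rangle|\le2^{-k-1}\delta_k$ for all $k\ge n$. For such $q$ and $k>n$, the definition of $\omega_n$ gives

$$\xi_n(q)-(1-\sigma)\sqrt{s_n}\ge\max\{\xi_k(q),0\}.$$

Since $(Sd)_n=1-d_n$ and $(Sd)_k=1$ for $k>n$, it follows that

$$\pi_n\ge\xi_n(q)-(1-\sigma)\sqrt{s_n}-\sigma\ge\max\{\pi_k,-\sigma\}.$$

Thus $d$ is supported on the maximizers of $\pi_k$ over all $k$. By skewness of $S$,

$$\sum d_k\xi_k(y)=\sum d_k\pi_k\ge-\sigma. \tag{5.6}$$

*Step 2: two consistent problems.* Let $\mathcal G$ be the set of pairs (5.5) arising from all $n$ and all $n$-good points. For two such pairs, the maximizing property gives $\sum(d_k-d_k')(\pi_k-\pi_k')\ge0$. Using skewness again,

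$$\langle a-a',y-y'\rangle=(t-t')^2+\sum(d_k-d'_k)\big(\xi_k(y)-\xi_k(y')\big)\ge0.$$

The series $p=\sum(\omega_k+2)\delta_kf_k$ converges, and $\xi_k(p)=-2$ for all $k$. By (5.6),

$$\langle a\pm e,\ y-p\mp e\rangle=t^2-1+\sum d_k\big(\xi_k(y)+2\big)\ge0.$$

Hence each of the two sets $\mathcal G\cup\{(p\pm e,\mp e)\}$ has a maximal monotone extension $M^\pm$.

When $\sigma=0$, we may take $M^\pm=\partial F^\pm$, where

$$F^\pm(x)=\max\Big\{\sup_k\xi_k(x)+\tfrac12\langle x,e\rangle^2,\ \mp\langle x,e\rangle-\tfrac12\Big\}.$$

Indeed, for $(y,a)\in\mathcal G$ the first function attains the maximum at $y$ by (5.6), and $a$ is a subgradient of it there. At $p\pm e$ both functions equal $-3/2$, so $\mp e\in\partial F^\pm(p\pm e)$.

With $A^\pm=M^\pm/c$, the point $p\pm e$ solves (1.1). By monotonicity of $M^\pm$, every solution $x$ satisfies $\langle x,e\rangle=\pm1$.

*Step 3: choice of the vectors.* Run the method with the answers $y$ from (5.5). The random points $q_1,\dots,q_k$ are then determined by the seed and $e,f_1,\dots,f_{k-1}$. Their inner products with the terms of a fixed orthonormal sequence in $e^\perp$ tend to zero pointwise, and hence in probability. We can therefore choose $f_k$ to be an unused term of that sequence with

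$$\mathbb P\Big(\max_{n\le k}|\langle q_n,f_k\rangle|>2^{-k-1}\delta_k\Big)\le\frac{2^{-k}}3.$$

With probability at least $2/3$, every $q_n$ is $n$-good. On this event, the runs for $A^+$ and $A^-$ both coincide with the constructed run. The $e$-coordinates of its outputs cannot tend to both $1$ and $-1$. So, for one of the two problems, the method fails with probability at least $1/3$. □

## 6 Examples

We close with two analytic examples. No numerical experiments are reported.

**Example 6.1.** Let $H=\mathbb R$, $A=B=0$, $C=I$, $c=1$ and $L=1/2$, so that $\Omega=\{0\}$. Take $r_n=2^{-n}$, which satisfies (1.2), together with $\alpha_n=0$ and $x_0=x_1=1$.

Both algorithms of [1] compute $y_n=z_n=(1-r_n)x_n$. With $\vartheta_n=1-r_n/2-r_n^2/4\in(0,1)$, their new half-space is

$$\Big(-\infty,\ \Big(1-\frac{1+\vartheta_n}2r_n\Big)x_n\Big],$$

and $x_{n+1}$ is its right endpoint. Therefore $x_n\ge\prod_{k\ge1}(1-2^{-k})>0$ for all $n$, and neither algorithm converges to the solution. Condition (R3) holds, so Algorithms 3.1 and 4.1 converge with the same resolvent steps.

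**Example 6.2.** Consider the minimization of $f+g$, where $f$ is proper, convex and lower semicontinuous, $g$ is convex with Lipschitz gradient, and a minimizer exists. This is (1.1) with $A=\partial f$, $B=0$ and $C=\nabla g$.

Under Rule II, our algorithms converge strongly to the nearest minimizer even with the summable steps $r_n=n^{-2}$. The operators $C$ in Section 5 are gradients of convex functions. Hence, in infinite dimension, no deterministic or randomized method converges almost surely on this whole class when $r_n=n^{-p}$ with $p>2$.

In the image restoration model of [1], $f$ is a multiple of the $\ell_1$ norm on a Euclidean space. Then $D(A)=H$, and Rule I gives convergence for every bounded sequence of positive steps.
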